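# On the Amount of Model Drift That Can Hide from the Interleaved Test-Train Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stream learners commonly retrain when the interleaved test-train error (ITTE) of their model changes. Hinder, Vaquet, Brinkrolf, and Hammer justified this practice under the assumption that the optimal loss is constant. We determine how much of their result survives without that assumption. Call a drift $\delta$-silent if no model trained to optimality on any time interval later departs from its training loss by more than $\delta$. For binary classifiers of Littlestone dimension $d$, a $\delta$-silent drift can make a trained model suboptimal by at most $O(\delta^{1/2^d})$. A construction from finite affine planes shows that the exponent is optimal for every $d$, even without virtual drift. A bound linear in $\delta$ holds exactly for finite classes, and every class of infinite Littlestone dimension hides a constant amount of model drift for every $\delta>0$. For $K$ abrupt changes, the worst case has order $\min\{K\delta\log(1/\delta),1\}$.

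## 1 Introduction

A deployed model usually outlives the distribution it was trained on. Such concept drift may call for a new model, but training one merely to find out is expensive. Many stream learners therefore watch the ITTE, the loss of the current model on incoming data, and react when it changes [3, 5].

Hinder et al. [6] asked whether this is justified. They formalized *model drift*, the situation in which an optimal model stops being optimal, and showed that it is equivalent to an increase of the ITTE if the optimal loss is constant. They also showed that the equivalence can fail otherwise: the task may become easier just as the old model becomes obsolete.

This counterexample concerns one model trained on one window. A model trained slightly later, on data from both sides of the change, will notice the drift. It is therefore unclear whether model drift can hide from the ITTE *regardless of when the model was trained*. We show that it can, and we determine by how much.

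We first recall the necessary notions and state the research questions (Section 2). We then analyze exactly constant errors (Section 3.1), abrupt drift (Section 3.2), and arbitrary drift (Section 3.3). Consequences for finite samples (Section 4) and a discussion (Section 5) follow. The proofs are given in the appendix.

## 2 Setup, Notation, and Related Work

### 2.1 Notions from Learning Theory

Let $\mathcal H$ be a hypothesis class with a loss $\ell(h,(x,y))\in[0,1]$ on a standard Borel space $\mathcal X\times\mathcal Y$. We write $\mathcal L_{\mathcal D}(h)$ for the expected loss under $\mathcal D$. A *binary class* is a set of maps $\mathcal X\to\{-1,+1\}$ with the 0-1-loss.

A binary class *shatters* a complete binary tree with inner nodes labeled by points if every branch, read as a sequence of labeled points, agrees with some model. The *Littlestone dimension* $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a shattered tree [9]. We use two standard facts.

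- **(L1)** If a point splits a class of finite dimension into two non-empty parts according to its label, then one part has smaller dimension [9].
- **(L2)** The dimension is infinite iff for every $N$ there are points $x_1,\dots,x_{N+1}$ and models $h_0,\dots,h_N$ with $h_i(x_k)=+1\iff k\le i$. This is due to Shelah and Hodges; see [1].

Sets of bounded size have finite dimension. Linear classifiers and decision trees on real features do not.

### 2.2 Measuring Model Drift

A *drift process* is a Markov kernel $(\mathcal D_t)_{t\in[0,1]}$, where time carries the uniform distribution. A change of the posterior is called *real* drift, and a change of the marginal *virtual* drift.

A *window* $W$ is an interval of positive length. We write $W\prec W'$ if $W$ ends no later than $W'$ begins. Let $\mathcal L_t=\mathcal L_{\mathcal D_t}$, let $\mathcal L_W$ be its mean over $W$, and let $\mathcal L_W^*=\inf_h\mathcal L_W(h)$ be the *optimal loss*. The $\varepsilon$-optimal models form the set $\mathcal H_W(\varepsilon)=\{h:\mathcal L_W(h)\le\mathcal L_W^*+\varepsilon\}$.

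**Definition 1.** For $W\prec W'$ put

$$
\begin{aligned}
\operatorname{strong}(W,W')&=\inf_h\max\{\mathcal L_W(h)-\mathcal L_W^*,\ \mathcal L_{W'}(h)-\mathcal L_{W'}^*\},\\
\operatorname{weak}(W,W')&=\lim_{\varepsilon\downarrow0}\ \sup_{h\in\mathcal H_W(\varepsilon)}\big(\mathcal L_{W'}(h)-\mathcal L_{W'}^*\big),\\
\operatorname{itte}(W,W')&=\lim_{\varepsilon\downarrow0}\ \sup_{h\in\mathcal H_W(\varepsilon)}\big|\mathcal L_{W'}(h)-\mathcal L_W(h)\big|.
\end{aligned}
$$

The first two quantities are positive exactly when there is strong, respectively weak, $\mathcal H$-model drift in the sense of [6]. The definitions give

$$
\operatorname{strong}(W,W')\le\operatorname{weak}(W,W')\le\operatorname{itte}(W,W')+\mathcal L_W^*-\mathcal L_{W'}^*. \tag{1}
$$

If $\mathcal L_W^*=\mathcal L_{W'}^*$, then $\operatorname{weak}=\operatorname{itte}$. This identity underlies Lemma 2 and Theorem 3 of [6].

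Unlike [6], we also count decreases of the error. This is necessary once testing must follow training. For example, if one of two models has loss $1/2$ throughout and the other drops from $1$ to $0$, there is strong model drift although no loss ever increases.

**Definition 2.** A drift process is *$\delta$-silent* if $\operatorname{itte}(W,W')\le\delta$ for all $W\prec W'$. The *hidden model drift* $\omega_{\mathcal H}(\delta)$ is the supremum of $\operatorname{weak}(W,W')$ over all $\delta$-silent processes and all $W\prec W'$.

Our upper bounds concern weak model drift, and our examples have strong model drift. By [6, Theorem 2], the benefit of retraining a consistent algorithm ($A$-model drift) lies between these notions, so it is covered as well.

### 2.3 Related Work and Research Questions

The closest results are those of [6] and its sequel [7], which shows that no universal supervised drift detector exists. The drifts constructed in [8] evade distribution-based detectors because the compared windows have the same mean distribution. In our examples the windows differ in both their distributions and their optimal models. Minato et al. [12] study classifiers that adapt quickly enough to erase the evidence a detector needs, whereas our models stay fixed after training. We know of no earlier bounds on $\omega_{\mathcal H}$.

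Two of our tools are borrowed. Differentiating an optimal value along a path is the envelope argument [11]. Repeatedly splitting a class until its dimension is exhausted goes back to [9] and to stable regularity [10].

We address three questions:

1. Does an exactly constant ITTE rule out model drift?
2. How much model drift can $K$ abrupt changes hide?
3. For which classes does $\omega_{\mathcal H}(\delta)$ tend to zero with $\delta$, and how fast?

## 3 Theoretical Analysis

Table 1 summarizes the answers. None of them assumes anything about the optimal loss.

| Setting | Hidden model drift |
|---|---|
| $\delta=0$, distributions with densities | $0$ |
| $K$ abrupt changes, worst class | $\Theta(\min\{K\delta\log(1/\delta),1\})$ |
| Finite binary class | $O(\delta)$ |
| Any infinite binary class | $\Omega(\sqrt\delta)$ |
| Littlestone dimension at most $d$, worst class | $\Theta(\delta^{1/2^d})$ |
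| Any class of infinite Littlestone dimension | $\Theta(1)$ |

*Table 1: Model drift compatible with $\delta$-silence, for small $\delta$.*

### 3.1 Model Drift under Exactly Constant Error

When all training windows are considered, a constant ITTE forces the assumption made in [6] to hold.

**Theorem 1.** *Let $\mathcal H$ and $\ell$ be arbitrary, and suppose all $\mathcal D_t$ have densities with respect to one $\sigma$-finite measure. If the process is $0$-silent, then all windows have the same optimal loss, and $\operatorname{weak}(W,W')=0$ for all $W\prec W'$. Without densities this fails, even for thresholds on $[0,1]$.*

A detector can only confirm that an error is approximately constant. We therefore ask whether the theorem is stable.

### 3.2 Model Drift Hidden by Abrupt Changes

A process has *$K$ abrupt changes* if it is constant on each of $K+1$ consecutive intervals covering $[0,1]$. We call these intervals *phases*.

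**Theorem 2.** *Let $K\ge1$ and $0<\delta\le1/8$.*

*(i) For every class and loss, a $\delta$-silent process with at most $K$ abrupt changes satisfies*
$$\operatorname{weak}(W,W')\le K\delta\ln(e/\delta)+2\delta\quad\text{for all }W\prec W'.$$

*(ii) For every binary class of infinite Littlestone dimension, some such process has windows with*
$$\operatorname{strong}(W,W')\ge\tfrac1{32}\min\{K\delta\log_2(1/\delta),1\}.$$

For a single change, dropping the assumption costs only a logarithmic factor. The cost accumulates over changes, however, so Theorem 1 is not stable for linear classifiers or decision trees.

### 3.3 Model Drift Hidden by Arbitrary Processes

For other classes the accumulation stops. The optimal loss varies continuously as the training window slides. Under silence, each value it takes is close to the loss of some model on one fixed later window. Hence these losses nearly fill an interval, and the Littlestone dimension limits its length.

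**Lemma 1.** *Let $\operatorname{Ldim}(\mathcal H)\le d$, let $\mathcal D$ be a distribution, and let $0\le\delta<6$. If every point of a compact interval $J$ has distance at most $\delta$ from $\{\mathcal L_{\mathcal D}(h):h\in\mathcal H\}$, then $|J|\le18(\delta/6)^{1/2^d}$.*

**Theorem 3.** *Let $\operatorname{Ldim}(\mathcal H)\le d$ and $0\le\delta\le1$. In a $\delta$-silent process, the optimal losses of any two windows differ by at most $18\,\delta^{1/2^d}$. Consequently,*
$$\omega_{\mathcal H}(\delta)\le19\,\delta^{1/2^d}.$$

Model drift of size $\Delta$ thus moves some error by at least $(\Delta/19)^{2^d}$. Our main construction shows that this doubly exponential loss is unavoidable.

**Theorem 4.** *For all $d\ge1$ and $0<\delta\le1$, there are a binary class with $\operatorname{Ldim}(\mathcal H)\le d$ and a drift process with the following properties.*

*(i) For all $W\prec W'$, $\varepsilon\ge0$, and $h\in\mathcal H_W(\varepsilon)$,*
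$$|\mathcal L_{W'}(h)-\mathcal L_W(h)|\le\delta+2\varepsilon.$$
*In particular, the process is $\delta$-silent.*

*(ii) Some windows satisfy*
$$\operatorname{strong}(W,W')\ge\tfrac1{256}\min\{\delta^{1/2^d},1/d\}.$$

*The example can be chosen without virtual drift, or alternatively without real drift.*

For $\delta\le d^{-2^d}$, Theorems 3 and 4 agree up to a universal constant. Each model in the example is a union of $d$ lines, one in each of $d$ finite planes. The drift acts along parallel lines and cancels on every line of another direction. This allows new models to become optimal one at a time while all earlier ones keep their losses.

For individual classes we obtain three regimes.

**Theorem 5.** *Let $\mathcal H$ be a binary class.*

*(i) If $\mathcal H$ is finite, then $\omega_{\mathcal H}(\delta)\le(2|\mathcal H|+1)\delta$.*

*(ii) If $\mathcal H$ is infinite and $\operatorname{Ldim}(\mathcal H)=d<\infty$, then there is $c_{\mathcal H}>0$ such that, for all small $\delta$,*
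$$c_{\mathcal H}\sqrt\delta\le\omega_{\mathcal H}(\delta)\le19\,\delta^{1/2^d}.$$

*(iii) If $\operatorname{Ldim}(\mathcal H)=\infty$, then $\omega_{\mathcal H}(\delta)\ge1/32$ for every $\delta>0$.*

## 4 Consequences for Finite Samples

We now express the results in terms of sample size. Consider $k$ windows, each with an i.i.d. sample of size $n$ from its mean distribution. Suppose all empirical losses are within $\alpha$ of their expectations. Since the VC dimension is at most $d=\operatorname{Ldim}(\mathcal H)$, uniform convergence [2] guarantees this with probability $1-\beta$ for

$$\alpha=C\sqrt{(d+\ln(k/\beta))/n},$$

where $C$ is universal. On each window we train an empirical risk minimizer. It raises an alarm if its error on a later sample differs from its training error by more than $8\alpha$. Without drift there is no alarm.

**Corollary 1.** *Let $d\ge1$ and $0<\alpha\le1/2$, and assume the samples are $\alpha$-accurate as above.*

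*(i) For some class of dimension at most $d$ and some process with strong model drift at least $\min\{\alpha^{1/2^d},1/d\}/256$, there is no alarm, whichever windows are used.*

*(ii) Let $\operatorname{Ldim}(\mathcal H)\le d$ and $W\prec W'\prec R$ with $|W|=|W'|$. Suppose the windows include $R$ and translates leading from $W$ to $W'$ in steps of at most $\alpha|W|$. If there is no alarm, the model trained on $W$ is $35\,\alpha^{1/2^d}$-optimal on $W'$.*

Under constant optimal loss, the absence of an alarm certifies excess loss at most $10\alpha$. A tolerance $\Delta$ then requires $n$ of order $\Delta^{-2}$. Without the assumption, the same rule requires order $\Delta^{-2^{d+1}}$ in the worst case, for fixed $d$ and up to logarithmic factors. This statement concerns rules that check each model against its own training error. It does not apply to a direct comparison of the old model with a retrained one.

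## 5 Discussion and Conclusion

We examined how far the justification of the ITTE in [6] extends beyond constant optimal loss. For binary classification, a uniform guarantee remains exactly when the Littlestone dimension is finite. Its optimal exponent in terms of that dimension is $1/2^d$.

Two features of the examples deserve mention. First, their phases grow quickly so as to defeat windows of every length. If window lengths are bounded, phases of equal length suffice, provided each is as long as the longest window. Second, the windows are contiguous. If training on unions of two intervals is allowed, the proof of Theorem 2(i) applies directly to any two phases, and the factor $K$ disappears. Mixing old and recent data can therefore expose drift that contiguous windows miss.

It remains open which exponent governs a given infinite class of dimension $d\ge2$, and what replaces Theorem 5 for regression losses.

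## Appendix: Proofs

### A.1 Conventions for the Constructions

**Signed masses.** Let $\mu:\mathcal X\to\mathbb R$ have finite support and $\sum_x|\mu(x)|\le1$. For any finitely supported marginal $\pi\ge|\mu|$, the distribution $\mathcal D(x,y)=(\pi(x)+y\mu(x))/2$ satisfies

$$
\mathcal L_{\mathcal D}(h)=\tfrac12-\tfrac12\sum_x\mu(x)h(x)=\tfrac12+\tfrac12\mu(\mathcal X)-\mu(\{h=+1\}). \tag{2}
$$

Only finitely many loss values occur, so $\varepsilon$-optimal models are optimal when $\varepsilon$ is small.

**Growing phases.** Given $u>0$, we run a list of distributions on phases $I_0,I_1,\dots$, each at least $1/u$ times as long as all earlier phases together. We write $\mathcal L_j$ for the loss in phase $j$.

Let $I_j$ be the last phase that a window $W$ meets in positive length. Then

$$\text{the phases before }I_{j-1}\text{ have share at most }u\text{ in }W, \tag{3}$$

because $W$ contains $I_{j-1}$ whenever this share is positive.

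**Lemma 2.** *Let $\mathcal H=\{h_0,\dots,h_N\}$, and suppose that on growing phases $I_0,\dots,I_N$,*
$$\mathcal L_j(h_i)=c-ui+p(i,j).$$
*Assume that $p\in[0,1]$ is non-increasing in $j$, vanishes for $i\le j$, and satisfies $p(i,j)\ge2u(i-j)$. Then $\operatorname{strong}(I_0,I_N)\ge uN/2$. Moreover,*
$$|\mathcal L_{W'}(h)-\mathcal L_W(h)|\le4u+2\varepsilon\quad\text{for all }W\prec W',\ h\in\mathcal H_W(\varepsilon).$$

*Proof.* The loss of $h_i$ exceeds that of $h_0$ by at least $ui$ in phase $0$. It exceeds that of $h_N$ by $u(N-i)$ in phase $N$. This proves the first claim.

Let $I_j$ be the last phase of $W$, and let $P(i)$ be the mean of $p(i,\cdot)$ over $W$. By (3), the model with index $\max\{j-1,0\}$ has loss at most $c-u(j-1)+u$ on $W$. If $h_i$ is $\varepsilon$-optimal, it follows that
$$P(i)\le u(i-j)+2u+\varepsilon.$$
Also $P(i)\ge p(i,j)\ge2u(i-j)$. Hence $P(i)\le4u+2\varepsilon$. After $W$, the value of $p(i,\cdot)$ stays in $[0,P(i)]$, which proves the second claim. ∎

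### A.2 Proof of Theorem 1

**Preparation.** Let $f_t\in L^1(\nu)$ be the densities. Replace the loss functions by their weak\* closure in $L^\infty(\nu)$. This set is compact, so optimal losses are attained, and their values are unchanged. A minimizer $h$ on $W$ is a limit of models whose losses tend to $\mathcal L_W^*$. Silence therefore gives
$$\mathcal L_{W'}(h)=\mathcal L_W^*\quad\text{for all }W'\succ W.$$

By Lebesgue's theorem for Bochner integrals [4, Chapter II], the map $t\mapsto\int_0^tf_r\,dr$ has $L^1$-derivative $f_t$ at almost every $t$. Call such times *regular*. At a regular time, $\int_0^t\mathcal L_r(h)\,dr$ has derivative $\mathcal L_t(h)$ for all $h$ simultaneously. Put
$$F(s,t)=\min_h\int_s^t\mathcal L_r(h)\,dr.$$
This function is 1-Lipschitz in each variable.

**The right endpoint.** Fix $s$. Let $t\in(s,1)$ be regular with $F(s,\cdot)$ differentiable at $t$, and let $h$ be optimal on $[s,t]$. The function
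$$t'\mapsto\int_s^{t'}\mathcal L_r(h)\,dr-F(s,t')$$
is non-negative and vanishes at $t$. Hence $\partial_tF(s,t)=\mathcal L_t(h)$. Silence on the windows $[t,t+\varepsilon]$ gives $\mathcal L_t(h)=F(s,t)/(t-s)$.

Thus $F(s,t)/(t-s)$ is locally Lipschitz in $t$ with derivative zero almost everywhere. Consequently $F(s,t)=(t-s)v(s)$, where $v(s)=F(s,1)/(1-s)$ is locally Lipschitz on $[0,1)$.

**The left endpoint.** Let $s\in(0,1)$ be regular with $v$ differentiable at $s$. Take $t\in(s,1)$ and a minimizer $h$ on $[s,t]$. By silence, $h$ has loss $v(s)$ on $[s,1]$, so it is optimal there too. The same argument at the left endpoint gives
$$\mathcal L_s(h)=v(s)-(t'-s)v'(s)\quad\text{for both }t'=t\text{ and }t'=1.$$
Hence $v'(s)=0$. So $v$ is constant, and (1) gives the claim.

**Necessity of densities.** For $\theta\in[0,1]$, let $h_\theta(x)=+1$ iff $x\ge\theta$. Let $\mathcal D_t$ put mass $1/3$ uniformly on $[0,1]\times\{-1\}$ and mass $2/3$ on $(t,+1)$. For $W=[s,t]$,
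$$\mathcal L_W(h_\theta)=\frac{1-\theta}3+\frac23\min\Big\{1,\frac{(\theta-s)_+}{t-s}\Big\}\ge\frac{1-s}3+\frac{|\theta-s|}3,$$
with equality at $\theta=s$. Near-optimal thresholds therefore tend to $s$. Once $\theta<t$, their loss after $W$ is $(1-\theta)/3$, so the process is $0$-silent. The same inequality shows that windows starting at $s<s'$ have strong model drift at least $(s'-s)/6$. ∎

### A.3 Proof of Theorem 2

**(i)** For consecutive distributions $P,Q$, define
$$V(\lambda)=\inf_h\big(\lambda\mathcal L_P(h)+(1-\lambda)\mathcal L_Q(h)\big).$$
This function is concave and 1-Lipschitz. For $\lambda\in(0,1)$, choose a short window $W$ with share $\lambda$ of $P$ and $1-\lambda$ of $Q$, followed by a window $W'$ in the phase of $Q$.

Take a minimizing sequence on $W$ along which $\mathcal L_P-\mathcal L_Q$ converges to some $g$. Then $g$ is a supergradient of $V$ at $\lambda$. Since $\mathcal L_W-\mathcal L_{W'}=\lambda(\mathcal L_P-\mathcal L_Q)$, silence gives $\lambda|g|\le\delta$. Therefore
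$$|V(1)-V(0)|\le\int_0^1\min\{1,\delta/\lambda\}\,d\lambda=\delta\ln(e/\delta).$$
The optimal losses of any two phases thus differ by at most $K\delta\ln(e/\delta)$.

Now let $W\prec W'$ be arbitrary, and let $W_0$ be the part of $W$ in its first phase. Training on $W_0$ shows that $\mathcal L_W^*\le\mathcal L_{W_0}^*+\delta$. Also, $\mathcal L_{W'}^*$ is at least the smallest optimal loss of a phase. The claim follows from (1).

**(ii) Construction.** Put $u=\delta/4$ and $m=\lfloor\log_2(1/(4\delta))\rfloor$. Then $m\ge\frac14\log_2(1/\delta)$ and $u2^{m+1}\le1/8$. Let
$$K'=\min\{K,\lfloor1/(6um)\rfloor\},\qquad N=K'm.$$
Thus $\min\{uKm,1/12\}\le uN\le1/6$. Take points and models as in (L2). For $0\le j\le K'$ and $k\le N$, set
$$
\mu_j(x_k)=\begin{cases}u,&k\le jm,\\-u2^{k-jm},&jm<k\le(j+1)m,\\-u,&k>(j+1)m.\end{cases}
$$
Choose $\mu_j(x_{N+1})$ so that $\mu_j(\mathcal X)=-1/2$. This value is negative because $1/8+1/6<1/2$. The total absolute mass is $1/2+2ujm\le1$. Run the distributions on growing phases. By (2),
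$$\mathcal L_j(h)=\tfrac14-\mu_j(\{h=+1\}).$$

**Model drift.** Each $k\le N$ contributes at least $u$ to the excess loss of $h$. It does so in phase $0$ if $h(x_k)=+1$, and in phase $K'$ otherwise. Hence the strong model drift is at least $uN/2$, which gives the stated bound.

**Silence.** Let $I_j$ be the last phase of $W$. If $j=0$, optimal models are negative on all the points and always have loss $1/4$.

Otherwise, let $w$, $\lambda$, and $\rho\le u$ be the shares of $I_j$, $I_{j-1}$, and the earlier phases. The mean signed mass of $x_k$ is

- positive for $k\le(j-1)m$, since it is at least $(1-\rho)u-\rho/8$;
- equal to $u(w-\lambda2^r-\rho)$ for $k=(j-1)m+r$ with $1\le r\le m$;
- negative for $k>jm$.

Some $h_i$ agrees with all non-zero signs, so every optimal model $h$ does. In particular, $h$ is negative beyond $x_{jm}$ and has the same loss in all phases from $j$ on.

Every $r$ with $h(x_{(j-1)m+r})=+1$ satisfies $\lambda2^r\le1$. Summing over these $r$ gives
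$$|\mathcal L_W(h)-\mathcal L_j(h)|\le\lambda u\sum_r(1+2^r)+\rho\le3u+u=\delta.\qquad∎$$

### A.4 Proofs of Lemma 1 and Theorem 3

**Separated losses.** Let $0<\gamma\le6$. We claim that $n$ models with pairwise loss differences at least $\gamma$, taken from a class of dimension at most $d$, satisfy
$$\gamma n/6\le(\gamma/6)^{1/2^d}. \tag{4}$$
This is clear for $n=1$, which covers $d=0$. We use induction on $d$.

For $n\ge2$, let $n_\pm(x)$ count the models giving $x$ the label $\pm1$. A difference of losses is at most the probability of disagreement. Therefore
$$\mathbb E[n_+(X)n_-(X)]\ge\gamma\sum_{1\le i<j\le n}(j-i)=\gamma\,\frac{n^3-n}6.$$
Some point $x$ attains at least this value. Both counts are then positive and at most $n-1$, so both are at least $\gamma n^2/6$. By (L1), one of the two parts has dimension at most $d-1$. If its size is $n'$, induction gives
$$(\gamma n/6)^2\le\gamma n'/6\le(\gamma/6)^{1/2^{d-1}}.$$
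This proves (4).

**Lemma 1.** Let $\delta<\gamma\le6$. Choose $n=\lfloor|J|/(3\gamma)\rfloor+1$ points of $J$ at spacing $3\gamma$. For each, choose a model whose loss is within $\gamma$ of it. These losses are $\gamma$-separated, so
$$|J|\le3\gamma n\le18(\gamma/6)^{1/2^d}.$$
Let $\gamma\downarrow\delta$. ∎

**Theorem 3.** Fix a window $R$ ending at time $1$. The optimal loss is continuous in the endpoints of a window, so $\{\mathcal L_W^*:W\prec R\}$ is an interval. By silence, each of its points has distance at most $\delta$ from $\{\mathcal L_R(h):h\in\mathcal H\}$. Lemma 1 bounds its length by $18\,\delta^{1/2^d}$.

Shrinking $R$ and using continuity covers all windows. The bound on $\omega_{\mathcal H}$ follows from (1). ∎

### A.5 Proof of Theorem 4

**Parameters.** Let $q$ be the least power of two with $q\ge\max\{d,\delta^{-1/2^d}\}$. Put $M_0=1$ and $s_0=1/(32q)$. For $1\le l\le d$, define
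$$m_l=2q^{2^{l-1}},\qquad M_l=m_1\cdots m_l=2^lq^{2^l-1},\qquad s_l=s_0/M_l.$$
Let $u=s_d$, so that $u\le\delta/64$.

Consider the strings $a=(a_1,\dots,a_d)$ with integer digits $0\le a_l<m_l$. In lexicographic order, the values $\sum_la_ls_l$ are $0,u,\dots,Nu$, where $N=M_d-1$. We identify a string with its position in this order.

**Models.** Let $\mathbb F^{(l)}$ be the field of size $Q_l=\max\{2m_l,M_{l-1}\}$, which is a power of two. Assign distinct slopes in this field to the $M_{l-1}$ prefixes of length $l-1$. Assign distinct intercepts to the integers $0,\dots,2m_l-1$.

The data space is the disjoint union of the planes $(\mathbb F^{(l)})^2$. In plane $l$, the model $h_a$ is positive exactly on the line with slope $(a_1,\dots,a_{l-1})$ and intercept $a_l$.

**Littlestone dimension.** The all-positive branch of a shattered tree of depth $k$ gives distinct points $z_1,\dots,z_k$. Among the models positive on $z_1,\dots,z_{t-1}$, both labels occur at $z_t$.

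Call level $l$ *bound* once the list contains a point of plane $l$, or two points of a single plane $l'\ge l$. A point and a slope determine a line, and so do two points. Hence, among models positive on the list, the digit at a bound level is determined by the earlier digits.

Suppose $z_t$ lies in plane $l$. The levels $1,\dots,l$ were not all bound before $z_t$, since otherwise its label would be determined. In particular, no plane $l'\ge l$ contained two earlier points. There are two cases.

- If level $l$ was not bound, it becomes bound.
- If it was bound, then $z_t$ is the second point in plane $l$, and all levels up to $l$ become bound.

Each point therefore binds a new level, and $k\le d$.

**Distributions.** There is one phase for each string $b$. Its signed mass $\mu_b$ on plane $l$ is the sum of two parts.

1. The *fixed part* gives mass $c\,s_l$ to the point of the vertical axis with intercept $c$, for $0\le c<m_l$.
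2. The *moving part* uses the lines of slope $(b_1,\dots,b_{l-1})$. For each $b_l<c<m_l$, it gives mass $-2s_{l-1}/Q_l$ to every point of the line with intercept $c$. It gives mass $+2s_{l-1}/Q_l$ to every point of the line with intercept $c+m_l$.

Let $\pi$ give mass $2s_{l-1}/Q_l$ to every point of plane $l$, and an additional $s_{l-1}$ to each of the $m_l$ points of the fixed part. Then $\pi\ge|\mu_b|$ for all $b$. Since $2m_l/M_{l-1}=2^{3-l}q$, the total mass is at most
$$3\sum_lQ_ls_{l-1}\le3s_0\sum_l(2^{3-l}q+1)\le3s_0(8q+d)\le\tfrac{27}{32}.$$
Put the remaining mass on any point. All phases now share the marginal $\pi$.

**Losses.** The fixed parts give the positive set of $h_a$ the mass $\sum_la_ls_l$.

A line of a different slope meets each line of the moving part exactly once, so its contributions cancel. A line of $h_a$ with the same slope receives $-2s_{l-1}$ if $a_l>b_l$, and zero otherwise. The moving parts have total mass zero. By (2),
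$$\mathcal L_b(h_a)=\text{const}-\sum_la_ls_l+p(a,b).$$
Here $p(a,b)=0$ for $a\le b$. If $a>b$ and the strings first differ at level $l$, then $p(a,b)=2s_{l-1}$.

As $b$ increases towards $a$, their common prefix cannot shrink. Thus $p$ is non-increasing in $b$. Strings with a common prefix of length $l-1$ have values differing by less than $s_{l-1}$. In terms of positions, this gives $p(i,j)\ge2u(i-j)$.

Run the distributions on growing phases. Lemma 2 gives (i), as well as strong model drift at least
$$\frac{uN}2\ge\frac{s_0}4=\frac1{128q}\ge\frac1{256}\min\{\delta^{1/2^d},1/d\}.$$

**The version without real drift.** Append the label to each data point as an extra coordinate that all models ignore. The losses and the dimension are unchanged, and the posterior no longer depends on time. ∎

### A.6 Proof of Theorem 5

**(i) and (iii).** For a finite class, the interval in the proof of Theorem 3 is covered by $|\mathcal H|$ intervals of length $2\delta$. Together with (1), this proves (i). Part (iii) follows from Theorem 2(ii) with large $K$ and the monotonicity of $\omega_{\mathcal H}$.

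The upper bound in (ii) is Theorem 3. It remains to prove the lower bound.

**A subclass of singletons.** While some point splits the current class into two infinite parts, pass to a part of smaller dimension. By (L1), this ends with an infinite class $\mathcal G$ defined by finitely many label constraints. At each $x$, all but a finite set $E(x)\subset\mathcal G$ of models give the same label $b(x)$.

Infinitely many distinct sets $E(x)$ occur, since their union omits at most one model. Choose a sequence of points with distinct sets and constant $b$. By a diagonal argument, we may assume that the indicators of these sets converge pointwise to that of a set $E$.

The set $E$ is finite. Otherwise, alternately choose a model in $E$ outside the sets of all previously chosen points, and a point whose set contains all previously chosen models. This produces arbitrarily many thresholds, contradicting (L2).

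Each model outside $E$ belongs to only finitely many sets of the sequence. We can therefore pass to a subsequence whose sets strictly contain $E$ and are otherwise disjoint. Add the constraint that its first point has the label given by $b$. This removes $E$.

We now have $r\ge1$ constraints and further points $x_0,x_1,\dots$. Every model satisfying the constraints deviates from $b$ on at most one $x_i$, and each $x_i$ has such a deviating model.

**The drift.** Let $u=\delta/4$ and $N=\lfloor(12ru)^{-1/2}\rfloor$, with $\delta$ small enough that $N\ge1$. Put $p(i,j)=2uN\cdot\mathbf 1[i>j]$. For $0\le j\le N$, use $\mu_j=-b\,g_j$, where
$$
g_j(x)=\begin{cases}-1/(2r),&x\text{ is a constraint point},\\-u-2uNj,&x=x_0,\\ui-p(i,j),&x=x_i,\ 1\le i\le N,\end{cases}
$$
and $g_j=0$ elsewhere. The absolute mass on $x_0,\dots,x_N$ is at most $5uN^2<1/(2r)$. The sum of $g_j$ does not depend on $j$, so (2) gives
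$$\mathcal L_j(h)=\text{const}-\sum_{x:\,h(x)\ne b(x)}g_j(x).$$

Among the models satisfying the constraints, let $h_i$ deviate at $x_i$ for $1\le i\le N$, and let $h_0$ deviate at $x_{N+1}$. Any model that violates a constraint or deviates at $x_0$ is strictly worse than $h_0$ in every phase. Every other model has the losses of some $h_i$.

On growing phases, Lemma 2 therefore yields a $\delta$-silent process with strong model drift at least $uN/2\ge c_{\mathcal H}\sqrt\delta$. ∎

### A.7 Proof of Corollary 1

An empirical risk minimizer is $2\alpha$-optimal, and its training error is within $\alpha$ of the optimal loss.

**(i)** Apply Theorem 4 with $\delta=\alpha$. Expected losses change by at most $5\alpha$, so empirical losses change by at most $7\alpha$.

**(ii)** Without an alarm, the optimal loss of each translate is within $10\alpha$ of its trained model's loss on $R$. The optimal losses of neighboring translates differ by at most $\alpha$. Lemma 1 with $\delta=11\alpha$ gives
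$$|\mathcal L_W^*-\mathcal L_{W'}^*|\le25\,\alpha^{1/2^d}.$$
The model trained on $W$ has loss at most $\mathcal L_W^*+10\alpha$ on $W'$. Adding the two bounds proves the claim. ∎
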